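# Flow Control with Bottleneck Feedback: a Near Tight Trade-off between Time and Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow control mechanism of Awerbuch and Khandekar converges in poly-logarithmic time by letting each path react to how many of its edges are congested. We determine what can be achieved when a path learns only the answer to a simpler question:

> Is *any* edge on the path congested?

With $k$ commodities, every algorithm that runs for $T$ rounds has approximation ratio $\Omega(k/T^2)$. This holds even for a randomized central controller that sees the exact load of the most congested edge of every path. Our main result is that this bound is tight up to $k^{o(1)}$ factors for all $T\le\sqrt k$, on networks whose size, capacities and benefits are polynomially bounded. We give a randomized distributed mechanism that uses one bit per path per round and reaches ratio $k^{1+o(1)}/T^2$ in $T\cdot k^{o(1)}$ rounds. The mechanism uses memory and a common clock, and its trial flows may exceed the capacities.

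## 1 Introduction

In flow control, each commodity has a fixed path and must choose its rate so that capacities are respected and the total benefit is large. Awerbuch and Khandekar [4] showed that stateless agents reach a $1+\epsilon$ approximation in poly-logarithmic time. Their agents need no memory, initialization or coordination. They do need one thing from the network: the *sum* of congestion prices along their path.

We ask how far this last requirement can be weakened. Many protocols report only the *worst* edge of a path, either through a bit that any congested edge may set or through the maximum load along the path.

The difficulty with such feedback is one of blame. Suppose a group $S$ of commodities nearly fills many edges, and each of these edges also carries one outsider. Everybody sees congestion, although only $S$ should back off. If there are many such groups, the worst one hides the others. We show that this forces $\Omega(\sqrt k)$ rounds for any constant approximation.

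Groups can be found and removed one at a time, but this may take about $k$ rounds. To match the lower bound, a mechanism must remove many groups at once, without identifying them and without removing many outsiders. Most of the paper is devoted to this.

## 2 Bottleneck feedback framework and our results

There are $k$ commodities and $m$ edges. Commodity $p$ has a fixed path and a benefit $b_p\in[1/B,1]$. Edge $e$ has capacity $c(e)\in[1,C]$. We identify an edge with the set of commodities that use it, and write $f(S)=\sum_{p\in S}f(p)$. For a flow $f\ge0$, let

$$\ell_f(e)=\frac{f(e)}{c(e)},\qquad \lambda_f(p)=\max_{e\ni p}\ell_f(e),\qquad U(f)=\sum_p b_pf(p).$$

An edge is *congested* if $\ell_f(e)>1$, and $f$ is *feasible* if no edge is congested. Let $U^*$ be the maximum of $U$ over feasible flows. Let $c_p$ be the smallest capacity on the path of $p$. The flow $f(p)=c_p/k$ is a $k$-approximation that needs no feedback.

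In each round an algorithm plays a real-valued flow, not necessarily feasible, and receives feedback. Its output is the last flow that it plays. We consider two models.

- *Strong model:* A randomized central controller chooses the whole flow and then sees $\lambda_f(p)$ exactly, for every $p$. It knows the benefits and the sequence of capacities along each path, but not which paths share edges.
- *One-bit model:* Each commodity has an anonymous agent with private coins, memory, and a common round counter. Agent $p$ knows $b_p$, $c_p$ and the parameters $k,m,B,C$. In each round, even when it sends no flow, it learns only whether $\lambda_f(p)>1$.

The strong model can simulate the one-bit model.

**Theorem 1 (Lower bound).** *For all $k,T\ge1$ and every controller in the strong model, there is an instance with $k$ commodities, $B=1$, $C=O(T)$ and $m=O(k^2T)$ on which the following holds with probability at least $2/3$. Every feasible flow $f$ played in the first $T$ rounds has $U(f)\le O(T^2/k)\cdot U^*$.*

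**Theorem 2 (Matching mechanism).** *Let $m,B,C\le k^{O(1)}$ and $1\le T\le\sqrt k$. There is a mechanism in the one-bit model that runs for $T\cdot\Xi$ rounds and, with probability at least $2/3$, outputs a feasible flow $f$ with*

$$U(f)\ge\frac{T^2}{k\,\Xi}\cdot U^*,\qquad\text{where }\ \Xi=\exp\big(O(\sqrt{\ln k\,\ln\ln k})\big)=k^{o(1)}.$$

Thus, on polynomially bounded instances and for $0\le\gamma\le\frac12$, the best ratio achievable in $k^{\gamma+o(1)}$ rounds is $k^{1-2\gamma\pm o(1)}$ in both models. Central control and exact measurements do not change the exponent. In poly-logarithmic time, bottleneck feedback improves on the trivial ratio $k$ by at most a poly-logarithmic factor, on instances that [4] solves to within $1+\epsilon$.

The mechanism of Theorem 2 is not stateless. We leave open whether a stateless mechanism attains the same trade-off, and whether $k^{1/2+o(1)}$ rounds suffice for ratio $1+\epsilon$. If agents see $\lambda_f(p)$ rather than one bit, all trial flows can be made feasible: divide them, and the congestion threshold, by $2kC$.

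### 2.1 Previous work

**Additive feedback.** Poly-logarithmic algorithms for packing problems go back to Luby and Nisan [16]. Stateless algorithms were given by Garg and Young [11] and by Awerbuch and Khandekar [4, 5]. The dependence on $\epsilon$ was improved by Allen-Zhu and Orecchia [1], and Diakonikolas and Kornowski [9] recently reached $\tilde O(1/\epsilon)$ parallel iterations. All these algorithms accumulate information from all edges of a path.

**Bottleneck feedback.** Chiu and Jain [6] analyzed binary feedback for a single resource. MaxNet [19] and HPCC [15] react to the most congested link of a path. They do not aim at a worst-case approximation of maximum throughput, and we know of no published trade-off for that objective with this feedback.

**Lower bounds.** The locality bounds of [14] and the matrix-vector bound of [9] are at most logarithmic for constant $\epsilon$. Klein and Young [13] prove polynomial bounds for algorithms that receive one oracle answer per iteration. Our controller receives $k$ answers per round.

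| Feedback | Reference | Ratio | Rounds |
|---|---|---|---|
| sum of prices | [16, 1, 9] | $1+\epsilon$ | $[\log(km)/\epsilon]^{O(1)}$ |
| sum of prices, stateless | [4, 5] | $1+\epsilon$ | $[\log(kmBC)/\epsilon]^{O(1)}$ |
| exact bottleneck loads | Theorem 1 | $\Omega(k/T^2)$ | $T$ |
| one bit | Theorem 2 | $k^{1+o(1)}/T^2$ | $T\cdot k^{o(1)}$ |

Fig. 1: Feedback and convergence time. The last row assumes $m,B,C\le k^{O(1)}$ and $T\le\sqrt k$.

**Techniques.** Instances that reveal one piece per round appear in Karp, Upfal and Wigderson [12] and in Nemirovski [18]. Our mechanism imitates the greedy set cover algorithm and outputs Chvátal's dual solution [7]. Lemma 5 is related to the isolation lemma [17], and is proved by an encoding argument in the style of [2]. Noise indexed by dyadic intervals is borrowed from differential privacy [10]. We also use beeps [8] and a synchronizer [3].

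## 3 The mechanism

We assume that $k$ is larger than a suitable constant. Let $\Lambda=\lceil A\ln k\rceil$, where the constant $A$ is large in terms of the exponent in $m,B,C\le k^{O(1)}$. Let $R=\exp(\sqrt{\ln k\ln\ln k})$, and let $J\ge1$ be the least integer with $R^J\ge T$. Put

$$\Delta=R^J,\qquad \alpha_j=\Lambda^{-j-2},\qquad h=\frac{\alpha_{J-1}}{\sqrt\Delta},\qquad H=\sum_{i=1}^k\frac1i .$$

Then $\Lambda^2\le R$, $\Lambda^J\le R^{O(1)}$ and $T\le\Delta\le RT$.

Two agents are *neighbors* if they share an edge. An agent *beeps* by sending flow $2C$. In a round in which everyone beeps or sends nothing, a silent agent gets bit 1 exactly when a neighbor beeps.

The core of the mechanism is the procedure PEEL in Fig. 2. It is run by a set $V_0$ of agents and ignores benefits. Section 4.3 explains how $V_0$ is chosen. PEEL maintains a set $V$ of *alive* agents and a *level* $v$. Agents leave $V$ by *retiring*, and $v_p$ denotes the level at which $p$ retires.

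> **Procedure PEEL**
> 1. Set $V\leftarrow V_0$ and $v\leftarrow1/k$.
> 2. While $v\le C$:
>    - for $j=0,\dots,J-1$, call PROBE$(j)$ $\Lambda^2$ times;
>    - set $v\leftarrow(1+h)v$ and perform a *sweep*.
> 3. Agent $p$ outputs $v_p/(2H)$.

> **Procedure PROBE$(j)$** for an alive agent $p$
> 1. Let $d=R^j$, $\alpha=\alpha_j$, $\beta=2\Lambda/\sqrt d$ and $\theta=1+\alpha\Lambda/(R\sqrt d)$. Let $\tau$ be the least power of two with $\tau\ge4\Lambda^2R^3\sqrt d$.
> 2. Draw an independent standard Gaussian $g_{p,Q}$ for each dyadic interval $Q\subseteq\{1,\dots,\tau\}$. Let $Z_p(t)=\frac1\tau\sum_{s\le t}\sum_{Q\ni s}g_{p,Q}$.
> 3. For $t=1,\dots,\tau$, let
> $$x_p(t)=1+\alpha Z_p(t)-\alpha\beta\,(t-t_p)^+/\tau,$$
> where $t_p$ is the first step at which $p$ gets bit 1 (and is $\infty$ until then). Clip $x_p(t)$ to $[0,2]$, multiply by $v/\theta$, and send this flow.
> 4. Retire if $t_p\le\tau$.

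> **Procedure SELECT** for an agent $p$ in a set $W$ of alive agents
> 1. Draw $w_p$ uniformly from $[v,(1+h^2)v]$. Set $y_p\leftarrow1$.
> 2. For $i=1,\dots,\Lambda$, unless $p$ has withdrawn:
>    - Send $w_p/(y_p+2^{-i})$. If the bit is 1, then $p$ is *high* and adds $2^{-i}$ to $y_p$. Otherwise $p$ is *low*.
>    - High agents beep. Low agents that hear a beep *withdraw* from this call.
>    - Agents that have just withdrawn beep. Remaining low agents that hear a beep become *tainted*, but continue.
> 3. If neither withdrawn nor tainted, send $w_p/y_p$, and retire if the bit is 1.

Fig. 2: The peeling mechanism.

**The PROBE procedure.** Probes relieve edges that carry few agents. Each agent follows a slow random walk. After it first sees congestion, it adds a small downward drift, and it retires only at the end of the probe. The drift is strong enough to relieve an edge when all its members apply it. For a single agent it is almost indistinguishable from the noise when $d$ is large.

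**Sweeps and the SELECT procedure.** Raising the level can congest edges that carry many agents. A sweep retires the members of such edges by repeated calls to SELECT, a distributed binary search for a most loaded edge.

**Frames.** A sweep takes different times in different parts of the network, so PEEL is run through a synchronizer. View it as a fixed list of $L$ *instructions*, each being one step of a probe or one whole sweep. There are $O(\ln(kC)/h)$ levels, each with $O(J\Lambda^4R^3\sqrt\Delta)$ instructions. Hence $L\le T\cdot R^{O(1)}\le k$.

Every agent of $V_0$, alive or retired, keeps a counter $s$ pointing to its current instruction. The flow of a retired agent for later instructions is zero. Time is divided into *frames* of $O(\Lambda)$ rounds.

A frame begins with three rounds in which the agents with $s\equiv0,1,2\pmod 3$ beep in turn. An agent is *ready* if it hears nothing in the round of $s-1$. Three slots follow, one for each residue. An agent with counter $s$ acts as follows, and is otherwise silent.

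- If $s$ is a probe step, the agent sends its flow for that step in slot $s\bmod3$. If it is ready, it records the bit and advances its counter.
- If $s$ is a sweep and the agent is alive, then in slot $s\bmod 3$ it first sends $v$ and then runs SELECT. A ready agent advances if it is retired, or if it got bit 0 on sending $v$.
- If $s-1$ is a probe step, the agent repeats its flow for that step in slot $(s-1)\bmod3$.

Counters change at the end of the frame.

## 4 Analysis

**Notations.** Let $n_e=|e\cap V|$, and let $d_e=c(e)/v$ be the *size* of $e$. Edges with $n_e=0$ are ignored. Within a probe, $V$ and $n_e$ refer to its start, $x_e(t)=\sum_{p\in e\cap V}x_p(t)$, and $D$ is the set that retires at its end. Let $\omega=\alpha\Lambda/(\tau\sqrt d)$. The interval $\{1,\dots,\tau\}$ is called the *root*.

**Definition 1.** *The network is* $j$-clear *if $n_e\le d_e$ for every edge, and $n_e\le d_e-\alpha_{j-1}\sqrt{d_e}$ for every edge with $d_e<R^j$.*

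For $j=0$ the second condition is empty, since $d_e\ge n_e\ge1$. The network is initially 0-clear, and retiring agents preserves $j$-clearness.

**Definition 2.** *A probe is* calm *if $|g_{p,\mathrm{root}}|\le\Lambda$ for all $p$, and*
$$\Big|\sum_{p\in S}\sum_{Q\ni s}g_{p,Q}\Big|\le\Lambda\sqrt{|S|}$$
*for every step $s$ and every $S$ that is a singleton or of the form $e\cap V$.*

Each such sum is Gaussian with variance $(1+\log_2\tau)|S|$, and $\tau\le k$. By a union bound and the choice of $A$, a probe is calm except with probability at most $1/(2k^3C)$.

### 4.1 Preliminary observations

We first treat a probe as if all agents executed it in lockstep. Lemma 4 justifies this.

**Lemma 1.** *Suppose the network is $j$-clear and PROBE$(j)$ is calm. Then no flow is clipped, and for all $e$ and $t$:*

*(a) if $x_e(t)>\theta d_e$, that is, if $e$ is congested in step $t$, then $d\le d_e<dR^2$, $t>\tau/R$ and $n_e\ge d/2$;*

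*(b) $x_e(t)\le(\theta+\omega)d_e$.*

*Proof.* We have $|x_p(t)-1|\le\alpha(\Lambda+\beta)\le3\alpha\Lambda\le1$, so nothing is clipped. Calmness also gives
$$x_e(t)\le n_e+\alpha\Lambda\sqrt{d_e}\cdot t/\tau.$$
If $d_e<d$, the right side is at most $d_e$, because $\alpha\Lambda=\alpha_{j-1}$. Both claims then hold, so assume $d_e\ge d$.

If $x_e(t)>\theta d_e$, the same inequality and $n_e\le d_e$ give $\sqrt{d_e}<R\sqrt d\cdot t/\tau$. Hence $d_e<dR^2$ and $t>\tau/R$. Also $n_e\ge x_e(t)/2\ge d/2$. This proves (a).

We prove (b) by induction, starting from $x_e(0)=n_e\le d_e$. If $x_e(t)\le\theta d_e$, the next increment is at most $\alpha\Lambda\sqrt{d_e}/\tau\le\omega d_e$. Otherwise every alive member of $e$ has $t_p\le t$. The next increment is then at most $\frac\alpha\tau(\Lambda\sqrt{n_e}-\beta n_e)$, which is negative since $n_e\ge d/2$. □

**Lemma 2.** *If the network is $j$-clear, then after $\Lambda^2$ calls to PROBE$(j)$ it is $(j+1)$-clear, except with probability at most $k^{-2}$.*

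*Proof.* Consider a call and an edge with $d_e<dR$ and $n_e>d_e-\alpha\sqrt{d_e}\ge d_e/2$. The sum $\sum_{p\in e\cap V}Z_p(\tau)$ is a centered Gaussian. The root variables alone give it variance $n_e$. So, with probability at least an absolute positive constant, the probe is calm and this sum is at least $3\sqrt{d_e}$.

Since $\Lambda\le\sqrt R$ and $\tau\ge R$, both $(\theta-1)d_e$ and $\omega d_e$ are at most $\alpha\sqrt{d_e}$. On the above event, Lemma 1(b) gives
$$n_e+3\alpha\sqrt{d_e}-\alpha\beta|e\cap D|\le x_e(\tau)\le d_e+2\alpha\sqrt{d_e}.$$
As $\alpha\beta\le1$, we get $n_e-|e\cap D|\le d_e-\alpha\sqrt{d_e}$. The probability that some edge still violates this after $\Lambda^2$ calls is at most $m\exp(-\Omega(\Lambda^2))$. □

### 4.2 Sweeps and frames

In a call to SELECT, $W$ is the set of alive agents whose counter points to the sweep in question. Let $\ell_w(e)=w(e\cap W)/c(e)$.

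The call *fails* if there are edges with $e\cap W\ne e'\cap W$ and $|\ell_w(e)-\ell_w(e')|\le2^{-\Lambda}$. For a given pair, condition on all weights except that of one agent lying in only one of the two edges. The difference is then uniform on an interval of length at least $h^2/(kC)$. So the call fails with probability at most $m^22^{1-\Lambda}kC/h^2\le k^{-3}$.

**Lemma 3.** *Suppose the network was $J$-clear just before the level was raised, and consider a call to SELECT in the following sweep that does not fail. It retires a disjoint union of sets $e\cap W$, each satisfying $|e\cap W|>\Delta/2$ and $c(e)<2v|e\cap W|$. It retires at least one such set if $\ell_w(e)>1$ for some $e$.*

*Proof.* Every edge has $\ell_w(e)\le(1+h)(1+h^2)\le2$. An edge whose size was below $\Delta$ before the raise has $\ell_w(e)\le(1-h)(1+h)(1+h^2)<1$. So an edge with $\ell_w(e)>1$ had size at least $\Delta$, and it satisfies both stated inequalities.

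After iteration $i$, two invariants hold:

- Neighbors that have not withdrawn have the same value $y$. Indeed, a low neighbor of a high agent withdraws.
- The remaining members of an edge $e$ have total weight at most $(y+2^{-i})c(e)$. If they were high, this bound is unchanged from the previous iteration. If they were low, their bit certifies it.

Let $e$ be congested in Step 3, and let $p\in e$ be a sender in that step. Suppose some $q\in e$ withdrew in iteration $i$. Then $p$ was high in that iteration, since it is not tainted. As $q$ was low, the weight remaining on $e$ was at most $c(e)$ times the new value of $y_p$. Since $y_p$ never decreases, $e$ could not be congested in Step 3.

Hence no member of $e$ withdrew, and $y_p<\ell_w(e)\le y_p+2^{-\Lambda}$. Each member contributes at least $1/(kC)>2^{-\Lambda}$ to $\ell_w(e)$. So all of $e\cap W$ sent flow in Step 3, and all of it retires. Two such edges with a common member in $W$ have the same $y$. Since the call does not fail, they have the same members in $W$. This proves the first claim.

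Finally, let $e^*$ maximize $\ell_w$, and suppose $\ell_w(e^*)>1$. We show by induction that its members never withdraw or become tainted, and that they keep $y<\ell_w(e^*)$. If $y+2^{-i}<\ell_w(e^*)$, they are all high in iteration $i$. Otherwise, by maximality, every remaining agent with this value of $y$ is low. This includes the remaining neighbors of the members of $e^*$, and their remaining neighbors. So no member of $e^*$, and no neighbor of one, withdraws in this iteration. Thus $e^*$ is congested in Step 3. □

We say that PEEL *fails* if a call to SELECT fails, or if the network is not $(j+1)$-clear after some block of $\Lambda^2$ calls to PROBE$(j)$. Events are ordered by instruction number, not by real time.

**Lemma 4.** *Each probe behaves as in a lockstep execution, with Gaussians independent of all earlier instructions. The network is 0-clear after each sweep. PEEL fails with probability $O(1/k)$. If it does not fail, it ends within $L+2|V_0|/\Delta$ frames, all agents retire, and the output is feasible.*

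*Proof.* By induction, the counters of neighbors differ by at most one, and an agent at $s$ is ready exactly when no neighbor is at $s-1$. In slot $s\bmod 3$, an agent at $s$ therefore meets only flows that belong to instruction $s$. If it is ready and $s$ is a probe step, all its neighbors send their flows for $s$. So it records the lockstep bit.

By induction on $s$, the outcomes and completion times of instructions up to $s$ depend only on the coins of those instructions. This gives the claimed independence.

Consider the members of an edge that survive a sweep, and the first frame in which one of them advances past it. In that frame all of them sent $v$, and the edge was not congested. So the network is 0-clear after the sweep. After the last sweep $v>C$, so no agent is alive.

In any frame, the agents with the smallest counter are all ready. Either they all advance, or their instruction is a sweep and some edge is congested. In the latter case, absent failure, more than $\Delta/2$ agents retire by Lemma 3. This gives the bound on the number of frames. It also shows that each sweep makes at most $3k$ calls up to the first failure. The failure probability is thus at most $L(3k\cdot k^{-3}+k^{-2})=O(1/k)$.

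At the start of every probe or sweep we have $vn_e\le2c(e)$. List the members of $e$ in reverse order of retirement. The $i$-th has $v_p\le2c(e)/i$. Hence $\sum_{p\in e\cap V_0}v_p\le2Hc(e)$, and the output is feasible. □

### 4.3 Main theorems

The key theorem says that the agents retired by a probe are not worth much more, in any feasible flow, than they receive. It is proved in Section 5.

**Theorem 3 (Charging).** *Suppose the network is $j$-clear, and let $u$ be any fixed feasible flow. The set $D$ retired by PROBE$(j)$ satisfies*
$$\mathbb E[u(D)]\le Kv\,\mathbb E|D|+k^{-2},\qquad\text{where }K=22\Lambda^3R^2.$$

**Corollary 1.** *Let $U_0$ be the largest total flow that $V_0$ can feasibly send. With probability at least $0.9$, PEEL does not fail and outputs total flow at least $U_0/(40KH^2)$.*

*Proof.* Assume $V_0\neq\emptyset$, so that $U_0\ge1$. Let $u$ attain $U_0$, and put $Y=U_0/(20KH)$. Call a probe or sweep *early* if it starts before any failure and with $v|V|<Y$.

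An early probe or sweep that retires $D$ has $v|D|\le Y|D|/|V|$. These quantities sum to at most $YH$ over the whole run. By Lemma 3, an early sweep that does not fail has $u(D)\le2v|D|$. Together with Theorem 3, the expected $u$-weight retired by early probes and non-failing early sweeps is at most
$$KYH+Lk^{-2}\le(1/20+1/k)\,U_0.$$

If there is no failure and all probes and sweeps are early, this weight equals $U_0$. By Markov's inequality, that has probability at most $1/20+1/k$. So with probability at least $0.9$ there is no failure and $v|V|\ge Y$ at some point. The agents alive at that point retire at level $v$ or higher, so $\sum_pv_p\ge Y$. □

**Proof of Theorem 2.** Divide the agents into $G=\lfloor\log_2B\rfloor+1$ classes, within each of which benefits differ by a factor of at most two. Each agent *volunteers* independently with probability $\pi=T^2/k$. For each class in turn, its volunteers run PEEL for $L+40T$ frames, while all other agents are silent.

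Then all agents hold a tournament. The key of $p$ is $\lfloor\log_2(Bb_pc_p)\rfloor$, written with a fixed number of bits, followed by $3\lceil\log_2k\rceil$ random bits. The bits are scanned from the most significant one. Remaining agents with a 1 beep, and those with a 0 drop out if they hear a beep. Each survivor takes the flow $c_p$.

An agent with the largest key survives, and surviving neighbors have equal keys. So with probability $1-O(1/k)$ the tournament flow is feasible and has benefit at least $\frac12\max_pb_pc_p$.

The output is the average of these $G+1$ flows. The number of rounds is $T\cdot R^{O(1)}$. With probability at least $0.95$ there are at most $20T^2$ volunteers. In that case, by Lemma 4, all runs finish and the output is feasible, except with probability $o(1)$.

Let $f^*$ be optimal. Some class contributes $U'\ge U^*/G$ to its benefit. If $\max_pb_pc_p\ge\pi U'/100$, the tournament flow has benefit at least $\pi U'/200$.

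Otherwise, let $X$ be the sum of $b_pf^*(p)$ over the volunteers of that class. It has mean $\pi U'$. Since $f^*(p)\le c_p$, its variance is at most $(\pi U')^2/100$. So $X\ge\pi U'/2$ with probability at least $0.96$. By Corollary 1, the flow of this class has benefit at least $X/(80KH^2)$ with probability at least $0.9$.

In both cases the output is feasible and has benefit at least $\pi U^*/R^{O(1)}$, except with probability $0.19+o(1)$. □

## 5 Charging proof of Theorem 3

We first show that independent noise rarely brings many agents close to their constraints without violating one. We then show that the agents' reactions change the distribution of the noise only slightly.

Consider weights $\mu\ge0$ on $V$ and finitely many constraints $z(S_i)\le r_i$ on $z\in\mathbb R^V$, where $S_i\subseteq V$ and $\mu(S_i)\le1$. Let $\eta=1/(4\Lambda)$. Call $z$ *admissible* if it satisfies all the constraints and $|z_p|\le\Lambda$ for all $p$. Let $N(z)$ be the union of the sets $S_i$ with $z(S_i)>r_i-\eta$.

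**Lemma 5 (Isolation).** *For a standard Gaussian vector $z$ and every integer $s\ge1$,*
$$\Pr[z\text{ is admissible and }\mu(N(z))\ge10s]\le\exp(-s).$$

*Proof.* For a set $X$ of $s$ agents, let $\mu_X=\prod_{p\in X}\mu_p$. Let $\mathcal A_X$ be the set of admissible $z$ with $X\subseteq N(z)$.

Each element of $N(z)$ has weight at most 1. So if $\mu(N(z))\ge10s$, choosing distinct elements one at a time gives $\sum_{X\subseteq N(z)}\mu_X\ge(9s)^s/s!\ge9^s$.

Moving an admissible $z$ to $z+\eta\mathbf 1_X$ multiplies the Gaussian density by at least $\exp(-s(\eta\Lambda+\eta^2/2))\ge\exp(-s)$. Hence the probability $P$ in the lemma satisfies
$$9^sP\le\sum_X\mu_X\Pr[z\in\mathcal A_X]\le\exp(s)\sum_X\mu_X\Pr[z-\eta\mathbf 1_X\in\mathcal A_X].$$
Since $\exp(2)<9$, it suffices to show that for every fixed $y\in\mathbb R^V$,
$$\sum_{X:\ y-\eta\mathbf 1_X\in\mathcal A_X}\mu_X\le1.\tag{1}$$

Let $X$ occur in (1), put $z=y-\eta\mathbf 1_X$, and let $X'\subsetneq X$. The point $y-\eta\mathbf 1_{X'}=z+\eta\mathbf 1_{X\setminus X'}$ violates some constraint, because $X\setminus X'$ is a nonempty subset of $N(z)$. Every constraint that it violates contains an element of $X\setminus X'$, because $z$ is admissible.

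Let $S(X')$ be the set of the first violated constraint. It depends only on $y$ and $X'$. Thus $X$ can be listed as $p_1,\dots,p_s$ with $p_i\in S(\{p_1,\dots,p_{i-1}\})$ for all $i$. Each of these sets has weight at most 1, so the sum of $\prod_i\mu_{p_i}$ over all such sequences is at most 1. This proves (1). □

We now absorb the drift into the noise. For each $p\in D$, partition $\{t_p+1,\dots,\tau\}$ into maximal dyadic intervals. There are at most $\log_2\tau$ of them, and none is the root. Put $\hat g_{p,Q}=g_{p,Q}-\beta$ for these intervals, and $\hat g_{p,Q}=g_{p,Q}$ in all other cases. Then
$$x_p(t)=1+\frac\alpha\tau\sum_{s\le t}\sum_{Q\ni s}\hat g_{p,Q}.\tag{2}$$
Let $\nu$ be the law of $\hat g$, and let $\nu_0$ be the law of an independent standard Gaussian array.

**Lemma 6.** *The relative entropy satisfies $\mathrm{KL}(\nu\,\|\,\nu_0)\le\Lambda^3\,\mathbb E|D|/d$.*

*Proof.* Order the variables by the left endpoint of $Q$. If $Q$ starts at step $s$, then whether $g_{p,Q}$ is shifted is determined by the bits received before step $s$. These bits depend only on variables whose intervals start before $s$.

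By induction, the earlier entries of $\hat g$ determine the earlier entries of $g$, and hence the shift. Given them, $\hat g_{p,Q}$ is Gaussian with variance 1 and mean $0$ or $-\beta$. By the chain rule, the relative entropy is $\beta^2/2$ times the expected number of shifted entries. This is at most $(2\Lambda^2/d)\log_2\tau\cdot\mathbb E|D|$, and $2\log_2\tau\le\Lambda$. □

**Proof of Theorem 3.** We define a function $F$ on *all* arrays $\hat g$, using (2) as the definition of $x$. Fix the non-root entries, and let $z$ be the vector of root entries. Then $x_e(t)$ is a constant plus $\alpha(t/\tau)\,z(e\cap V)$.

For each edge with $d\le d_e<dR^2$ and each $t>\tau/R$, write the condition $x_e(t)\le(\theta+\omega)d_e$ as a constraint $z(e\cap V)\le r_{e,t}$. If $x_e(t)>\theta d_e$, the slack in this constraint is less than
$$\frac{\omega d_e\tau}{\alpha t}\le\frac{\Lambda R^3\sqrt d}{\tau}\le\eta.\tag{3}$$

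Let $\kappa=vdR^2$ and $\mu=u/\kappa$. The edges considered have $u(e)\le c(e)\le\kappa$, so Lemma 5 applies. Let $F=\mu(N(z))$ if $z$ is admissible, and $F=0$ otherwise.

Under $\nu_0$, conditioning on the non-root entries gives $\Pr[F\ge y]\le\exp(1-y/10)$ for all $y\ge0$. Put $F'=(F-\Lambda)^+/20$. Then
$$\mathbb E_{\nu_0}\exp(F')\le1+\int_0^\infty\exp(y)\exp(1-\Lambda/10-2y)\,dy=1+\exp(1-\Lambda/10).$$
The Donsker–Varadhan inequality states that $\mathbb E_\nu F'\le\mathrm{KL}(\nu\,\|\,\nu_0)+\ln\mathbb E_{\nu_0}\exp(F')$ for every bounded measurable $F'$. With Lemma 6 it gives
$$\mathbb E_\nu F'\le\Lambda^3\,\mathbb E|D|/d+\exp(1-\Lambda/10).\tag{4}$$

Now suppose that the actual probe is calm. The root entries are not shifted, so $z$ is admissible by Lemma 1(b). Every agent of $D$ lies on an edge that was congested in some step. By Lemma 1(a) and (3), $D\subseteq N(z)$. Also, if $D$ is nonempty then $|D|\ge d/2$, since all alive members of a congested edge retire. Hence
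$$u(D)\le\kappa\big(2\Lambda|D|/d+20F'\big).$$

If the probe is not calm, we use $u(D)\le kC$. Taking expectations and applying (4),
$$\mathbb E[u(D)]\le(2\Lambda+20\Lambda^3)R^2v\,\mathbb E|D|+20\kappa\exp(1-\Lambda/10)+\tfrac12k^{-2}.$$
Since $\kappa\le kC$, the middle term is at most $\frac12k^{-2}$ when $A$ is large. □

## 6 Lower bound proof of Theorem 1

We prove $U(f)\le35000\,(T^2/k)\,U^*$. This is trivial unless $k>35000\,T^2$, which we assume. It suffices to prove it for a random instance.

**The instance.** Let $n=10T$ and $q=40T$. Draw independent *groups* $S_1,\dots,S_n$ as follows. Choose $s_i$ uniformly from $[0,1]$, and put each commodity in $S_i$ independently with probability $\exp(-s_i)/(2n)$. All benefits are 1. There are two kinds of shared edges:

- a *pair edge* $\{p,p'\}$ of capacity 1, for every two commodities;
- an edge $S_i\cup\{p\}$ of capacity $q$, for every group $i$ and commodity $p$.

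To realize this as a directed network, make the shared edges disjoint arcs. The path of $p$ visits its pair edges and then its group edges, joined by private arcs of capacity $q$. It continues along private arcs of capacity $q$ until it has $2k(n+1)$ arcs. Add unused arcs so that $m=2k^2(n+1)$.

The sequence of capacities on each path is now the same for every choice of groups. So the controller's initial knowledge is independent of the groups. Private arcs never affect $\lambda_f$, because the pair edges dominate them.

Given the $s_i$, each commodity independently avoids all groups with probability at least $1/2$. Sending $1/2$ on all such commodities is feasible. By the Chernoff bound, $U^*\ge k/8$ except with probability $\exp(-k/16)$.

The random densities prevent the controller from arranging near ties between groups.

**Lemma 7.** *Let $S$ be distributed as a group. For every fixed $f\in[0,M]^k$ and $0<a\le b$,*
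$$\Pr[a\le f(S)\le b]\le(b-a+M)/a.$$

*Proof.* Let $I=[a,b]$. Take independent exponential variables $\xi_p$ of mean 1, and put $X(t)=\sum_pf(p)\mathbf 1[\xi_p\ge t]$. Then $f(S)$ is distributed as $X(\ln(2n)+s)$, with $s$ uniform in $[0,1]$. Hence
$$\Pr[f(S)\in I]\le\frac1a\,\mathbb E\int_0^\infty X(t)\mathbf 1[X(t)\in I]\,dt=\frac1a\sum_pf(p)\int_0^\infty\Pr[\xi_p\ge t,\ X(t)\in I]\,dt.$$
The density of $\xi_p$ at $t$ equals $\Pr[\xi_p\ge t]$, so the last integral is $\Pr[X(\xi_p)\in I]$. The sum is therefore the expected total size of those jumps of $X$ that start in $I$. Since $X$ is non-increasing and its jumps have size at most $M$, this total is at most $b-a+M$. □

**Exposed groups.** For a flow $f\ne0$, let $M=\max_pf(p)$ and
$$\sigma_i=\max\Big\{qM,\ \max_{j\ne i}f(S_j)\Big\}.$$
Every path has load at least $\sigma_i/q$ on a pair edge or on an edge of a group other than $i$.

Say that group $i$ is *exposed* if $f(S_i)\ge(1-1/q)\sigma_i$, and that it *leads* if $f(S_i)>\sigma_i$. For $f=0$ no group is exposed or leads. If group $i$ is not exposed, each of its edges carries at most $f(S_i)+M\le\sigma_i$. Deleting these edges then leaves all feedback unchanged.

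At most one group leads in each round. So we can fix an index $i$ that leads in one of the first $T$ rounds with probability at most $T/n=1/10$.

**The shadow execution.** Run the controller a second time with the same coins, but compute its feedback without the edges of group $i$. The flows of this *shadow* execution, and their values $\sigma_i$, are independent of $S_i$. The two executions play the same flows up to and including the first round in which $i$ is exposed.

In that round, either $i$ leads in the real execution, or $f(S_i)\in[(1-1/q)\sigma_i,\sigma_i]$ in the shadow execution. Since $M\le\sigma_i/q$, Lemma 7 bounds the probability of the latter event by $3/q$ in each round. So group $i$ is exposed within $T$ rounds with probability at most $1/10+3/40$.

Next, consider a shadow flow with $f\le1$ and $U(f)\ge4\exp(1)\,nq$. Conditioned on this flow and on $s_i$, the sum $f(S_i)$ has independent terms in $[0,1]$ and mean at least $2q$. So $f(S_i)\le q$ with probability at most $\exp(-q/4)$. A feasible flow must satisfy both $f\le1$ and $f(S_i)\le q$.

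Therefore, except with probability
$$\frac1{10}+\frac3{40}+T\exp(-10T)+\exp(-k/16)<\frac13,$$
the two executions agree for $T$ rounds, $U^*\ge k/8$, and every feasible flow played has $U(f)<4\exp(1)\,nq<4375\,T^2$. This proves Theorem 1. □

*Remark.* Replace every shared edge by $r$ copies in series. The $r$ largest loads on each path are then equal. So Theorem 1 holds, with $m=O(rk^2T)$, even if each path reports its $r$ largest loads or counts its congested edges up to $r$.

## References

1. Z. Allen-Zhu and L. Orecchia. Using optimization to solve positive LPs faster in parallel. arXiv:1407.1925; conference version in *SODA*, 2015.
2. R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *STOC*, 2020.
3. B. Awerbuch. Complexity of network synchronization. *JACM*, 1985.
4. B. Awerbuch and R. Khandekar. Stateless near optimal flow control with poly-logarithmic convergence. *LATIN*, 2008.
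5. B. Awerbuch and R. Khandekar. Stateless distributed gradient descent for positive linear programs. *STOC*, 2008.
6. D. Chiu and R. Jain. Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. *Computer Networks and ISDN Systems*, 17:1–14, 1989.
7. V. Chvátal. A greedy heuristic for the set-covering problem. *Math. of Oper. Research*, 1979.
8. A. Cornejo and F. Kuhn. Deploying wireless networks with beeps. *DISC*, 2010.
9. J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
10. C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
11. N. Garg and N. E. Young. On-line end-to-end congestion control. *FOCS*, 2002.
12. R. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *JCSS*, 1988.
13. P. Klein and N. E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. arXiv:cs/0205046.
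14. F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *JACM*, 2016.
15. Y. Li et al. HPCC: high precision congestion control. *SIGCOMM*, 2019.
16. M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.
17. K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
18. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
19. B. Wydrowski and M. Zukerman. MaxNet: a congestion control architecture. *IEEE Communications Letters*, 2002.
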